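\documentclass{article}
\usepackage{amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Nearly Minimax Estimation of Pricing Kernels over Convex Classes\\ from Prices with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prices of $N$ securities are observed with independent Gaussian errors of known variance, and the pricing kernel lies in a convex class on which these prices are bounded. For any payoffs, and any norm that measures the error in the kernel, a geometric quantity determines the minimax risk within a factor $O(\log^{3/2}N)$. This quantity is a modulus of continuity of the inverse operator, corrected for entropy. A minimum distance fit with no penalty is minimax within the same factor, if the distance between prices is learned from the data. The construction is not computationally efficient. For centrally symmetric classes the distance can be fixed in advance, and the modulus gives the risk within a factor $O(\log N)$, which is sharp. The results apply to every linear inverse problem with a constraint and noise of this kind.

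\medskip
MSC (2020) 62C20, 62G05, 65J22, 91G20
\end{abstract}

\section{Introduction}

Each quoted price is a noisy measurement of one linear functional of the pricing kernel. If $P$ is the cumulative kernel and $F_i$ is the payoff of the $i$th security, the quotes are
\begin{equation}
Y_i=\int F_i(x)\,dP(x)+\sigma g_i,\qquad i=1,\dots ,N. \label{model}
\end{equation}
We take the $g_i$ to be independent standard Gaussian variables, and $\sigma$ to be known. Absence of arbitrage confines $P$ to a convex set. Bounds on the mass, density or smoothness of the kernel keep this set convex.

Kargin (2003) argued that the no-arbitrage constraint can take the place of regularization. He derived the consistency of constrained least squares from two ingredients: continuity of the inverse operator on non-negative kernels, and small entropy of the set of price functions.\footnote{We use none of his results. The continuity statement needs care at the right endpoint: on $[0,1]$ the kernels $P(x)=x^n$ have uniform norm one, while their put prices tend to zero uniformly over strikes in $[0,1]$.} This raises two questions. How accurately can the kernel be recovered from a given set of securities? And can a fit with no penalty reach that accuracy?

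We answer both questions up to a logarithmic factor, for all payoffs, all convex classes with bounded prices, and all norms on the kernels. The answer merges the two ingredients into one quantity. Take the admissible kernels whose prices lie within distance $\delta$ of the prices of some admissible $Q$, and divide them into $2^{k-1}$ groups. Let $\omega_k(\delta)$ be the smallest group diameter that can be achieved for every $Q$. For $k=1$ this is essentially the modulus of continuity of the inverse operator. We prove that the minimax risk $R$ satisfies
\begin{equation}
c\,\sup_{k\ge1}\omega_k(\sigma\sqrt k)\;\le\;R\;\le\;C\log^{3/2}(2N)\,\sup_{k\ge1}\omega_k(\sigma\sqrt k), \label{main}
\end{equation}
with absolute constants $c$ and $C$. If the loss is the largest pricing error in a book of $m$ securities, the factor can be replaced by $O((\log\log m)^{3/2})$, whatever $N$ is. This covers the uniform distance between cumulative kernels on $m$ states.

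The left inequality in (\ref{main}) is the familiar local packing bound of Fano type. The new part is the right inequality. It says that this bound is nearly tight in every problem of the kind described.

The estimator is the admissible kernel whose prices are closest to the quotes, so all the work goes into choosing the distance. Least squares can lose a factor $\sqrt N$. So can Kargin's relaxed maximum entropy method, for every choice of prior. Our distance is built by repeated hedging. Each claim in a long list is hedged by quoted securities and by claims from a much shorter list. The shorter list is hedged in the same way, and after about $\log N$ rounds nothing is left. The distance records the mispricing of the hedging portfolios.

Non-negativity creates the main difficulty, because it makes the class asymmetric. The hedge from above then differs from the hedge from below, and the spread between their prices depends on the unknown kernel. Usually the price vector cannot be estimated well enough to control this spread directly. We show that the data can nevertheless select a few reference kernels so that every claim on the list has a small spread at one of them.

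Earlier general results restrict either the loss or the class. For one linear functional, Donoho (1994) showed that the ordinary modulus gives the risk up to a constant, extending Ibragimov and Khasminskii (1985). For the Euclidean error in the \emph{prices}, Neykov (2023) determined the risk on every convex set up to a constant, following Le Cam (1973) and Birg\'e (1983). In that special case his result is sharper than (\ref{main}), but it does not address the inversion. The same loss is used in the work on the suboptimality of least squares by Zhang (2013), Chatterjee (2014), and Prasadan and Neykov (2024). Lim and Zhang (2026) find minimax rates for the particular case of basket options.

The closest work is by Juditsky and Nemirovski (2018, 2020). They allow any operator. They prove that linear estimators, and minimum distance estimators in polyhedral norms, are minimax up to logarithms when the class and the dual unit ball of the loss are spectratopes. These are symmetric sets defined by quadratic matrix inequalities. Their estimators can be computed efficiently. Ours uses lists of exponential length, but it needs no symmetry and no structure beyond convexity.

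For a general class and loss, pairwise tests between convex sets (see Goldenshluger, Juditsky and Nemirovski, 2015) give a risk of order
\begin{equation}
\inf_k\bigl\{\omega_k(\infty)+\omega_1(\sigma\sqrt k)\bigr\}. \label{old}
\end{equation}
This bound keeps entropy and continuity apart, and it can exceed $R$ by a factor of order $\sqrt N$.

Several tools below are borrowed. The passage through scales is chaining (Dudley, 1967). Using the functionals that separate pairs of points of a net is the idea of Yatracos (1985). Lemma \ref{learn} adapts the method of approachability and calibrated forecasting (Blackwell, 1956; Vovk, Takemura and Shafer, 2005; Foster and Hart, 2021), combined with exponential weights.

Section 2 defines the modulus, and Section 3 relates it to the risk. The estimator is constructed in Section 4. Section 5 gives three counterexamples, and Section 6 lists what remains open.

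\section{What is the entropy modulus?}

Let $\PP$ be a non-empty convex subset of a real vector space with a seminorm $\|\cdot\|$. Let $A$ be a linear map from this space to $\RR^N$, and assume that $A\PP$ is bounded. We observe
\begin{equation}
Y=AP+\sigma g,\qquad P\in\PP,
\end{equation}
where $g$ is standard Gaussian in $\RR^N$ and $\sigma>0$ is known. These assumptions hold throughout. In (\ref{model}) they are satisfied if the payoffs are bounded and $\PP$ is a convex class of non-negative kernels of uniformly bounded mass. There may be any number of factors, and $A$ need not be injective.

The \emph{minimax risk} is
\begin{equation}
R=\inf_{\widehat P}\sup_{P\in\PP}\E\|\widehat P-P\|,
\end{equation}
where estimators may be randomized. We write $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For $Q\in\PP$ put
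\begin{equation}
V(Q,\delta)=\{P\in\PP:\ |AP-AQ|\le\delta\}.
\end{equation}
For an integer $k\ge1$, the \emph{entropy modulus} $\omega_k(\delta)$ is the infimum of all $r$ such that every $V(Q,\delta)$ is a union of at most $2^{k-1}$ sets of $\|\cdot\|$-diameter at most $r$. We need only the values
\begin{equation}
e_j=\omega_{2^j}\bigl(\sigma2^{j/2}\bigr),\qquad j=0,1,2,\dots
\end{equation}
Intuitively, the quotes supply about $k$ bits of information within a price ball of radius $\sigma\sqrt k$, and the modulus measures the uncertainty that $k$ bits cannot remove.

Let $J$ be the least non-negative integer with $2^J\ge N$. We say that the loss \emph{has $m$ terms} if $\|x\|=\max_{l\le m}|\varphi_l(x)|$ for some linear functionals $\varphi_l$. For such a loss, $J$ may instead be taken to be the least non-negative integer with $2^J\ge\log 2m$. The results of Sections 3 and 4 hold with either choice.

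A \emph{claim} is a linear functional $\varphi$ with $|\varphi(x)|\le\|x\|$ for all $x$. One may think of $\varphi(P)$ as the price of an unquoted security. By the Hahn--Banach theorem, $\|x\|$ is the maximum of $\varphi(x)$ over all claims. A vector $h\in\RR^N$ is a \emph{portfolio} of quoted securities, and its price is $\langle h,AP\rangle$.

Finally, recall that a Gaussian observation can be \emph{split}. Let $\tau_1,\dots,\tau_n$ be positive with sum one, and generate independent $\zeta_i\sim N(0,\sigma^2\tau_i^{-1}I)$. Then the vectors $Y+\zeta_i-\sum_l\tau_l\zeta_l$ are independent observations of $AP$ with noise levels $\sigma/\sqrt{\tau_i}$. Indeed, $\sum_l\tau_l\zeta_l$ has the law of $\sigma g$ and is independent of the differences $\zeta_i-\sum_l\tau_l\zeta_l$.

\section{The entropy modulus nearly determines the risk.}

\begin{theorem}\label{risk}
Under the assumptions of Section 2,
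\begin{equation}
\frac1{128}\,\sup_{j\ge0}e_j\;\le\;R\;\le\;C\Bigl(\sum_{j=0}^Je_j^{2/3}\Bigr)^{3/2}.
\end{equation}
If $\PP$ has a center of symmetry, then $R\le C\sum_{j=0}^Je_j$.
\end{theorem}

\textbf{Proof:} The upper bounds follow from Theorem \ref{fit} below, by letting $r_j$ decrease to $e_j$. For the lower bound we show that $R\ge\omega_k(\sigma\sqrt k)/128$ for every integer $k\ge1$.

Let $0<r<\omega_k(\sigma\sqrt k)$. Some $V(Q,\sigma\sqrt k)$ is not a union of $2^{k-1}$ sets of diameter at most $r$. It therefore contains $n=2^{k-1}+1\ge2^{k/2}$ points at mutual distances greater than $r/2$. Contract them towards $Q$ by the factor $1/4$. This gives $P_1,\dots,P_n\in\PP$ at mutual distances greater than $r/8$, with $|AP_l-AQ|\le\sigma\sqrt k/4$.

For any estimator the events $B_l=\{\|\widehat P-P_l\|\le r/16\}$ are disjoint. The likelihood ratio of $P_l$ to $Q$ has second moment at most $e^{k/16}$ under $Q$. By the Cauchy--Schwarz inequality,
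\begin{equation}
\frac1n\sum_l\Pr\nolimits_{P_l}(B_l)\le\frac{e^{k/32}}n\sum_l\sqrt{\Pr\nolimits_Q(B_l)}\le\frac{e^{k/32}}{\sqrt n}\le\frac78 .
\end{equation}
So for some $l$ the error exceeds $r/16$ with probability at least $1/8$. QED.

\begin{corollary}\label{cor}
Let $\Omega=\max_{j\le J}e_j$. Then $\Omega/128\le R\le C(J+1)^{3/2}\Omega$. In particular, (\ref{main}) holds. Moreover:

(a) If the loss has $m$ terms and $J$ is chosen accordingly, then $R\le C(\log\log 16m)^{3/2}\,\Omega$.

(b) If $\PP$ consists of non-decreasing functions from $[0,1]$ to $[0,1]$, the loss is the $L^2$ norm, and $\Omega>0$, then $R\le C\,\Omega\log^{3/2}(2/\Omega)$.
\end{corollary}

\textbf{Proof:} Only (b) needs an argument. Group the functions by the integer parts of $nP(i/n)$, $i=0,\dots,n$. There are at most $\binom{2n+1}{n}\le4^n$ groups. Each has diameter at most $2/n$ in $L^1$, and hence at most $\sqrt{2/n}$ in $L^2$. Thus $e_j\le\min(\Omega,C2^{-j/2})$ for $j\le J$. Since $\Omega\le1$, it follows that $\sum_je_j^{2/3}\le C\Omega^{2/3}\log(2/\Omega)$. QED.

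\medskip
The factors in (a) and (b) do not involve the number of quotes. For $m=1$, part (a) is Donoho's theorem without its constant. Note also that the two bounds of Theorem \ref{risk} agree up to a constant whenever $e_j$ decays at a fixed geometric rate on both sides of its maximum.

\section{A fit with no penalty is nearly minimax.}

The next theorem is a quantitative form of well-posedness at the true kernel. It provides a seminorm on prices that is strong enough to control the kernel, and weak enough to make the noise small. Split $Y$ into independent observations $Y'$ and $Y''$, each with noise level $\sigma\sqrt2$.

\begin{theorem}\label{fit}
Let $r_j>e_j$ for $0\le j\le J$, and put $\rho=(\sum_jr_j^{2/3})^{3/2}$.

(a) From $Y'$ and auxiliary randomization one can construct a seminorm $|\cdot|_*$ on $\RR^N$ with two properties. First, each of its realizations satisfies $\E_g|\sigma g|_*\le C\sum_jr_j$. Second, if $P\in\PP$ is the true kernel, then
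\begin{equation}
\|P'-P\|\le\Delta+|AP'-AP|_*\qquad\text{for all }P'\in\PP, \label{stable}
\end{equation}
where $\Delta$ is a random variable with $\E\Delta\le C\rho$. A kernel $\widehat P$ that minimizes $|Y''-A\widehat P|_*$ over $\PP$, to within $r_0$, has risk at most $C\rho$.

(b) If $\PP$ has a center of symmetry, the seminorm can be chosen without data, and $\Delta=8\sum_jr_j$. The same fit, applied to $Y$ itself, has risk at most $C\sum_jr_j$. This remains true if $\sigma g$ is replaced by any noise $\xi$ with $\E e^{\langle h,\xi\rangle}\le e^{\sigma^2|h|^2/2}$ for all $h$.
\end{theorem}

If $0<\Omega<\infty$ we may take $r_j=2\Omega$. The fit is then minimax within the factor $C(J+1)^{3/2}$ in case (a), and $C(J+1)$ in case (b).

We use two lemmas, whose proofs follow that of the theorem. The first describes one round of hedging around a reference kernel $Q$.

\begin{lemma}\label{hedge}
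Let $Q\in\PP$, $\delta>0$ and $r>\omega_k(\delta)$. There is a set $\Phi(Q)$ of at most $4^{k-1}$ claims, equal to $\{0\}$ if $k=1$, with the following property. For every claim $\varphi$ there are portfolios $h^+,h^-$ with $|h^\pm|\le4r/\delta$ such that, for all $P,P'\in\PP$, the \emph{spread}
\begin{equation}
s=8r+\langle h^++h^-,\,AP-AQ\rangle \label{spread}
\end{equation}
is non-negative, and
\begin{equation}
\varphi(P'-P)\le\max_{\varphi'\in\Phi(Q)}\varphi'(P'-P)+s+\langle h^+,AP'-AP\rangle. \label{round}
\end{equation}
If $Q$ is a center of symmetry of $\PP$, one can take $h^-=-h^+$.
\end{lemma}

The second lemma chooses the reference points. It assumes no continuity of the maps $v_w$, and its bound involves neither the dimension nor the size of $K$.

\begin{lemma}\label{learn}
Let $K\subset\RR^N$ be bounded and convex, and let $v_1,\dots,v_M$, $M\ge2$, be maps from $K$ to the Euclidean unit ball. From an observation $\theta+\sigma g$ and auxiliary randomization one can construct a probability measure $\mu$ on a fixed finite subset of $K$ such that, for every $\theta\in K$,
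\begin{equation}
\E\max_{w\le M}\int\langle v_w(z),\theta-z\rangle\,d\mu(z)\le5\sigma\sqrt{\log M}.
\end{equation}
\end{lemma}

\textbf{Proof of Theorem \ref{fit}:} Put $K=A\PP$ and $\theta=AP$. For each $z\in K$ fix a kernel $Q_z\in\PP$ with $AQ_z=z$. Split $Y'$ into independent parts, indexed by $j=0,\dots,J$, with noise levels
\begin{equation}
\sigma_j=\sigma\sqrt{2/\tau_j},\qquad\tau_j=r_j^{2/3}\Big/\sum_ir_i^{2/3}.
\end{equation}
Then $\sum_jr_j\sigma_j/\sigma=\sqrt2\,\rho$.

Let $\Phi_{J+1}$ be the set of all claims if $J$ was defined by $N$, and the set $\{\pm\varphi_1,\dots,\pm\varphi_m\}$ if it was defined by $m$. In both cases $\|x\|=\max_{\varphi\in\Phi_{J+1}}\varphi(x)$. For $j=J,J-1,\dots,0$ we use the $j$th part of the data to construct a list $\Phi_j$ of at most $8^{2^j}$ claims and a seminorm $|\cdot|_j$. They will satisfy, for all $P'\in\PP$,
\begin{equation}
\max_{\varphi\in\Phi_{j+1}}\varphi(P'-P)\le\max_{\varphi\in\Phi_j}\varphi(P'-P)+\Delta_j+|AP'-AP|_j, \label{step}
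\end{equation}
where
\begin{equation}
\E\Delta_j\le Cr_j\sigma_j/\sigma,\qquad\E_g|\sigma g|_j\le Cr_j. \label{cost}
\end{equation}
In round $j$ we write $k=2^j$, $\delta=\sigma\sqrt k$ and $r=r_j$. Let $h^\pm(\varphi,z)$ and $s(\varphi,z)$ be the portfolios and the spread that Lemma \ref{hedge} gives for $Q=Q_z$. The portfolios are known, while the spread depends on $\theta$.

\emph{The first round, when $\Phi_{J+1}$ consists of all claims.} Here $k\ge N$. Fix a finite $\sigma$-net in $K$, and let $z$ be its point nearest to the observation. Then $\E|z-\theta|\le\sigma+2\sigma_J\sqrt N$. Put
\begin{equation}
\Phi_J=\Phi(Q_z),\qquad\Delta_J=8r+\frac{8r}\delta|\theta-z|,\qquad|u|_J=\frac{4r}\delta|u|.
\end{equation}
Inequality (\ref{step}) follows from (\ref{round}), and (\ref{cost}) follows from $\delta\ge\sigma\sqrt N$.

\emph{Every other round.} Condition on the earlier rounds, and put $T=6k$. The list $\Phi_{j+1}$ has at most $8^{2k}=2^T$ elements. (For the initial list of $2m$ claims this follows from $2^J\ge\log2m$.) Apply Lemma \ref{learn}, at noise level $\sigma_j$, to the maps
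\begin{equation}
v_\varphi(z)=\frac\delta{8r}\bigl(h^+(\varphi,z)+h^-(\varphi,z)\bigr),\qquad\varphi\in\Phi_{j+1},
\end{equation}
repeating some of them so that $M=2^T$. We obtain a measure $\mu$ for which
\begin{equation}
a=\max_{\varphi\in\Phi_{j+1}}\int s(\varphi,z)\,d\mu(z)\quad\text{satisfies}\quad\E a\le8r+\frac{40r\sigma_j\sqrt T}{\delta}\le\frac{Cr\sigma_j}\sigma .
\end{equation}
Draw $z_1,\dots,z_T$ independently from $\mu$, and put
\begin{equation}
\Phi_j=\bigcup_{t\le T}\Phi(Q_{z_t}),\qquad
\Delta_j=\max_{\varphi\in\Phi_{j+1}}\min_{t\le T}s(\varphi,z_t),
\end{equation}
\begin{equation}
|u|_j=\max_{\varphi\in\Phi_{j+1}}\max_{t\le T}|\langle h^+(\varphi,z_t),u\rangle|.
\end{equation}
The new list has at most $6k\cdot4^{k-1}\le8^k$ elements. To get (\ref{step}), apply (\ref{round}) to each $\varphi\in\Phi_{j+1}$ at the point $z_t$ where its spread is smallest. The estimator does not need to know which point this is.

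Spreads are non-negative. So, given $\mu$, Markov's inequality and a union bound yield
\begin{equation}
\Pr(\Delta_j>\lambda a)\le2^T\lambda^{-T}.
\end{equation}
Integrating over $\lambda\ge2$ gives $\E\Delta_j\le3\E a$. The seminorm $|\cdot|_j$ involves at most $T2^T$ portfolios, each of length at most $4r/\delta$. Hence
\begin{equation}
\E_g|\sigma g|_j\le\frac{4r}\delta\,\sigma\sqrt{2\log(2T2^T)}\le Cr.
\end{equation}
This proves (\ref{cost}).

\emph{Adding up.} In the last round $k=1$, so $\Phi_0=\{0\}$. Summing (\ref{step}) gives (\ref{stable}) with $\Delta=\sum_j\Delta_j$ and $|u|_*=\sum_j|u|_j$. The stated bounds on $\Delta$ and $|\cdot|_*$ follow from (\ref{cost}).

The seminorm has finitely many possible realizations and $K$ is bounded. So $\widehat P$ can be selected measurably from a finite subset of $\PP$. Comparing it with $P$, we get $|A\widehat P-AP|_*\le2|Y''-AP|_*+r_0$. Since $Y''$ is independent of the seminorm,
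\begin{equation}
\E\|\widehat P-P\|\le\E\Delta+C\sum_jr_j\le C\rho .
\end{equation}

For (b), take every reference kernel to be the center of symmetry, with $h^-=-h^+$. All spreads in round $j$ then equal $8r_j$, and no data are used. The noise enters only through the expected maximum of finitely many linear forms and through $\E|\xi|\le\sigma\sqrt N$. Both bounds hold under the stated condition on $\xi$. QED.

\medskip
\textbf{Proof of Lemma \ref{hedge}:} Write $V=V(Q,\delta)$ as a union of at most $2^{k-1}$ non-empty sets of diameter at most $r$, and pick a point $P_a$ in each. For every ordered pair $(a,b)$ choose a claim $\varphi_{ab}$ with $\varphi_{ab}(P_a-P_b)=\|P_a-P_b\|$, taking $\varphi_{aa}=0$. These claims form $\Phi(Q)$.

Every $x\in V-V$ is within $2r$ of some $P_a-P_b$, and so
\begin{equation}
\varphi(x)\le\|P_a-P_b\|+2r\le\varphi_{ab}(x)+4r.
\end{equation}
Consider the vectors with coordinates $\varphi(x)-\varphi_{ab}(x)$, as $x$ runs over $V-V$. They form a convex set that misses the open orthant where all coordinates exceed $4r$. A separating hyperplane gives a convex combination $\bar\varphi$ of the $\varphi_{ab}$ such that $\psi=\varphi-\bar\varphi$ is at most $4r$ on $V-V$. In particular, $|\psi(P-Q)|\le4r$ for $P\in V$. Contracting an arbitrary $P\in\PP$ towards $Q$ until it lies in $V$, we obtain
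\begin{equation}
|\psi(P-Q)|\le4r+\frac{4r}\delta|AP-AQ|.
\end{equation}

Thus, for either sign, the convex set $\{(AP-AQ,\ \pm\psi(P-Q)-4r):P\in\PP\}$ misses the open convex cone $\{(u,t):t>4r|u|/\delta\}$. Separate them by a linear functional that is positive on the cone and non-positive on the set. After normalization it has the form $t-\langle h^\pm,u\rangle$ with $|h^\pm|\le4r/\delta$. Therefore
\begin{equation}
\pm\psi(P-Q)\le4r+\langle h^\pm,AP-AQ\rangle\qquad\text{for all }P\in\PP. \label{two}
\end{equation}
Adding the two inequalities gives $s\ge0$. Adding the one with the plus sign at $P'$ to the one with the minus sign at $P$ gives
\begin{equation}
\psi(P'-P)\le s+\langle h^+,AP'-AP\rangle ,
\end{equation}
which implies (\ref{round}). If $\PP$ is symmetric about $Q$, then (\ref{two}) with the plus sign at $2Q-P$ shows that $h^-=-h^+$ is admissible. QED.

\medskip
\textbf{Proof of Lemma \ref{learn}:} By scaling we may assume $\sigma=1$. Let $D$ be the diameter of $K$, and let $Z\subset K$ be a finite $1$-net.

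For any probability vector $\pi=(\pi_w)$ there is a probability measure $\mu_\pi$ on $Z$ such that
\begin{equation}
\sum_w\pi_w\int\langle v_w(z),x-z\rangle\,d\mu_\pi(z)\le1\qquad\text{for all }x\in K. \label{game}
\end{equation}
Indeed, the left side is affine in the measure and affine in $x$. For each $x$ in the closure of $K$, the point mass at the nearest point of $Z$ makes it at most $1$. The minimax theorem gives (\ref{game}). To make the choice measurable, take the solution of least Euclidean norm.

Fix an integer $n\ge\max(1,D^2)$, and split the observation into independent parts $Y_i=\theta+\sqrt n\,g_i$, $i=1,\dots,n$. Put $\lambda=\sqrt{\log M}$ and $S_{w,0}=0$. At step $i$, take $\pi_w$ proportional to $\exp(\lambda S_{w,i-1})$, let $\mu_i=\mu_\pi$, and set
\begin{equation}
S_{w,i}=S_{w,i-1}+\frac1n\int\langle v_w(z),Y_i-z\rangle\,d\mu_i(z).
\end{equation}
The output is $\mu=n^{-1}\sum_i\mu_i$.

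The increment of $S_{w,i}$ equals $a_{w,i}/n+\langle b_{w,i},g_i\rangle/\sqrt n$, where
\begin{equation}
a_{w,i}=\int\langle v_w(z),\theta-z\rangle\,d\mu_i(z),\qquad b_{w,i}=\int v_w\,d\mu_i .
\end{equation}
These quantities are determined by the earlier steps. They satisfy $|a_{w,i}|\le D$ and $|b_{w,i}|\le1$, and (\ref{game}) gives $\sum_w\pi_wa_{w,i}\le1$. Let $W_i=\sum_w\exp(\lambda S_{w,i})$. By Hoeffding's lemma for the distribution $\pi$,
\begin{equation}
\frac{\E(W_i\mid g_1,\dots,g_{i-1})}{W_{i-1}}\le e^{\lambda^2/(2n)}\sum_w\pi_we^{\lambda a_{w,i}/n}\le\exp\Bigl(\frac{\lambda^2}{2n}+\frac\lambda n+\frac{\lambda^2D^2}{2n^2}\Bigr).
\end{equation}
Hence $\E W_n\le Me^{\lambda+\lambda^2}$, and Jensen's inequality gives $\E\max_wS_{w,n}\le1+2\lambda$.

The sums $G_w=n^{-1/2}\sum_i\langle b_{w,i},g_i\rangle$ satisfy $\E e^{tG_w}\le e^{t^2/2}$ for all real $t$. So $\E\max_w(-G_w)\le\sqrt2\,\lambda$. The integral in the statement of the lemma equals $S_{w,n}-G_w$. Its expected maximum is therefore at most $1+(2+\sqrt2)\lambda\le5\lambda$. QED.

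\section{Three simplifications fail.}

One might hope to keep the least squares distance, to remove the logarithm, or to fix the seminorm in advance. The following markets rule out each hope, the last for any argument that rests on inequality (\ref{stable}). They have finitely many ordered states, and $p_i$ denotes the mass of the kernel at state $i$. An Arrow security pays one unit in a single state, so its price is $p_i$. The uniform metric is $\|P\|=\max_l|p_1+\dots+p_l|$.

First consider the estimators that minimize
\begin{equation}
|Y-AP|^2+\lambda\sum_ip_i\log(p_i/p_i^0), \label{rme}
\end{equation}
where $\lambda\ge0$ and the prior $p^0$ do not depend on the data. These are constrained least squares ($\lambda=0$) and relaxed maximum entropy.

\begin{theorem}\label{ls}
Let the $N$ Arrow securities on $N$ states be quoted, let $\PP=\{0\le p_i\le\sigma\}$, and use the uniform metric. Then $R\le2\sigma\sqrt N$. For every $\lambda$ and $p^0$, the minimizer of (\ref{rme}) over $\PP$, or over all non-negative kernels, has maximal risk at least $3\sigma N/40$ on $\PP$.
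\end{theorem}

\textbf{Proof:} By Doob's inequality, the partial sums of the quotes have risk at most $2\sigma\sqrt N$.

Measure masses in units of $\sigma$. The objective is a sum of one-dimensional squared errors with convex penalties. So $\widehat p_i=f_i(Y_i)$, where $f_i$ is non-negative, non-decreasing and $1$-Lipschitz. Then $\E f_i(g_i)\ge f_i(1)\Pr(g_i\ge1)\ge f_i(1)/7$, and
\begin{equation}
\E f_i(1+g_i)\le f_i(1)+\E\max(g_i,0)\le7\,\E f_i(g_i)+2/5 .
\end{equation}
Let $a$ be the average of the numbers $\E f_i(g_i)$. The expected error in the total mass is at least $Na$ when all $p_i=0$, and at least $N(3/5-7a)$ when all $p_i=1$. One of these is at least $3N/40$. QED.

\medskip
Next we show that the orders of magnitude of $e_0,\dots,e_J$ cannot determine the risk more precisely than within a factor $\log N$, even for symmetric classes. Keep the Arrow securities, and let $\sigma=1$ and $\PP=\{0\le p_i\le1\}$. Take $N=2^J-1$ with $J\ge2$, and divide the states into blocks of sizes $2^i$, $i=0,\dots,J-1$. Let $b_i(P)$ be the average of $|p_l|$ over the $i$th block.

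\begin{theorem}\label{log}
For both losses $\max_ib_i$ and $\sum_ib_i$ we have $c\le e_j\le C$ for $0\le j\le J$. For the first loss $R\le1$, and for the second $R\ge3J/10$.
\end{theorem}

\textbf{Proof:} Let $k=2^j$. It suffices to bound $e_j$ from above for the second loss and from below for the first.

For two points of $V(Q,\sqrt k)$, block $i$ contributes at most $2\cdot2^{(j-i)/2}$ to their distance. The total over $i\ge j-1$ is at most $C$. In each block $i\le j-2$, cut the range of every coordinate into $2^{j-1-i}$ equal intervals. Since $\sum_{i\le j-2}2^i(j-1-i)\le k-1$, this creates at most $2^{k-1}$ groups. Within a group these blocks contribute at most $1$. So $e_j\le C$.

Now let $i=\min(j,J-1)$ and $d=2^i$. The set $V(0,\sqrt k)$ contains the unit cube of block $i$. A subset of this cube of diameter $r$ lies in an $\ell_1$ ball of radius $rd$, whose volume is $(2rd)^d/d!\le(6r)^d$. Since $2^{k-1}\le4^d$, a cover requires $r\ge1/24$.

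For the first loss the class has diameter $1$. For the second, let the $p_l$ be independent and equal to $0$ or $1$ with equal probability. Then every estimate of $p_l$ has mean absolute error at least $\Pr(g_l>1/2)>3/10$. QED.

\medskip
A variant shows the weakness of (\ref{old}). Take the first loss and the larger class $\{0\le p_i\le\sqrt N\}$. The volume argument gives $\omega_k(\infty)\ge\sqrt N/24$ for $k\le N$. The block of size one gives $\omega_1(\sqrt k)\ge\sqrt N$ for $k\ge N$. Yet the raw quotes have bounded risk, because their error in block $i$ has mean below $1$ and standard deviation below $2^{-i/2}$.

Finally, let $\PP$ consist of all non-negative kernels of mass one on $2n$ states, $n\ge16$, with the uniform metric and $\sigma=1$. Put $\alpha_i=p_{2i-1}+p_{2i}$, $\beta_i=p_{2i-1}-p_{2i}$ and $L=\sqrt{\log n}$. Let the $2n$ quoted securities have prices $n^2\alpha_i$ and $L\beta_i$.

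\begin{theorem}\label{fixed}
In this market $R\le C\sqrt{\log\log n/\log n}$. However, if a non-random seminorm $|\cdot|_*$ and a constant $\Delta$ satisfy (\ref{stable}) for all $P\in\PP$, then $\Delta+\E|g|_*\ge c$.
\end{theorem}

\textbf{Proof:} Estimate $\alpha_i$ by the positive part of its rescaled quote. Then $\E\sum_i|\widehat\alpha_i-\alpha_i|\le1/n$. Estimate $\beta_i$ by its rescaled quote $\beta_i+g_i/L$, clipped to $[-\widehat\alpha_i,\widehat\alpha_i]$. Non-negativity gives $|\beta_i|\le\alpha_i$, and so
\begin{equation}
|\widehat\beta_i-\beta_i|\le|\widehat\alpha_i-\alpha_i|+\min(|g_i|/L,\ 2\alpha_i).
\end{equation}
At most $L$ indices have $\alpha_i>1/L$. Hence the expected maximum of the last term is at most $(2+\sqrt{2\log2L})/L$. The error in the cumulative kernel is at most $\sum_i|\widehat\alpha_i-\alpha_i|+\max_i|\widehat\beta_i-\beta_i|$, which proves the bound on $R$.

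The unit masses at $2i-1$ and $2i$ are at distance $1$. Their prices differ by $2Lu_i$, where $u_i$ is the coordinate vector of the quote of $L\beta_i$. So $|u_i|_*\ge(1-\Delta)/(2L)$. If $\Delta\le1/2$, condition on the absolute values of the coordinates of $g$ and apply Jensen's inequality to their signs. This gives
\begin{equation}
\E|g|_*\ge\E\max_{i\le n}|g_i|\,|u_i|_*\ge c\sqrt{\log n}/L=c.
\end{equation}
QED.

\medskip
In the same market the learned seminorm of Theorem \ref{fit} has $\E\Delta+\E|g|_*\le C(\log\log n)^{3/2}R$, which tends to zero.

\section{Conclusion}

For a convex class with bounded prices, and Gaussian noise of known level, the entropy modulus gives the minimax risk within $O(\log^{3/2}N)$ for every operator and every norm. Up to this factor, Kargin's thesis that the constraint can replace regularization holds for optimal estimation too, provided that least squares is replaced by a suitable learned distance.

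Two questions remain open. The best exponent of the logarithm in (\ref{main}) is $1$ for symmetric classes, but for general convex classes we have only placed it between $1$ and $3/2$. We also do not know for which classes the seminorm can be computed in polynomial time.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\item Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1--8.
\item Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2340--2381.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\item Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1, 290--330.
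\item Foster, D. P. and S. Hart (2021). Forecast hedging and calibration. \emph{J. Polit. Econ.} 129, 3447--3490.
\item Goldenshluger, A., A. Juditsky and A. Nemirovski (2015). Hypothesis testing by convex optimization. \emph{Electron. J. Stat.} 9, 1645--1712.
\item Ibragimov, I. A. and R. Z. Khasminskii (1985). On nonparametric estimation of the value of a linear functional in Gaussian white noise. \emph{Theory Probab. Appl.} 29, 18--32.
\item Juditsky, A. and A. Nemirovski (2018). Near-optimality of linear recovery from indirect observations. \emph{Math. Stat. Learn.} 1, 171--225.
\item Juditsky, A. and A. Nemirovski (2020). On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14, 458--502.
\item Kargin, V. (2003). Consistent estimation of pricing kernels from noisy price data. arXiv:math/0310223.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.
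\item Lim, T. and Y. Zhang (2026). Random basket quotes: minimax distributional recovery and price estimation. arXiv:2611.41688.
\item Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory} 69. arXiv:2201.07329.
\item Prasadan, A. and M. Neykov (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.
\item Vovk, V., A. Takemura and G. Shafer (2005). Defensive forecasting. \emph{Proceedings of AISTATS 2005}.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.
\item Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. \emph{Ann. Statist.} 41, 2149--2175.
\end{list}

\end{document}
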